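# Closing the Variational Gap with a Deterministic Objective: Polylogarithmically Many Draws Suffice When the Optimum Is Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic ADVI (DADVI) freezes the Monte Carlo draws in a variational objective, which makes ordinary optimizers and linear response (LR) covariances available. However, its answers keep the bias of the mean-field family, and richer families overfit the draws. Adapting Parisi–Sourlas dimensional reduction, we construct a fixed-draw objective in which overfitting cancels the variational bias.

For any posterior on $\mathbb R^D$ whose log density has a bounded, continuous Hessian, we show that stability implies accuracy. Suppose that a translation-equivariant, $\kappa$-Lipschitz function of the draws is a local optimum with high enough probability. Then $O(\kappa\log^3(\kappa D/\varepsilon))$ draws give a sample whose law, after slight Gaussian smoothing, has Fisher information at most $\varepsilon$ relative to the true posterior. No convexity is assumed.

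We verify stability in two settings. For strongly log-concave posteriors, we recover the posterior in Wasserstein distance, and its covariances and log evidence in expectation. For smooth, bounded-degree hierarchical models with a diagonally dominant conditional Hessian and a nondegenerate marginal mode, a local optimum recovers the posterior around that mode in total variation. These models need not be log-concave even locally. Evaluating the objective requires a two-dimensional integral, for which polylogarithmically many nodes suffice in analytic factor models.

## 1 Introduction

A user of automatic differentiation variational inference (ADVI; Kucukelbir et al., 2017) faces two errors. The optimizer may miss the best member of the variational family, and that member may differ from the posterior. Giordano, Ingram and Broderick (2024) address the first error by fixing a small set of Monte Carlo draws and minimizing the resulting deterministic objective. Their method, DADVI, also supports LR covariances, which often reduce the second error.

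The second error does not vanish, though. More draws bring DADVI closer to the mean-field optimum, which can remain far from the posterior. Enlarging the family creates another problem: Giordano et al. show that the full-rank Gaussian objective is unbounded below when there are fewer draws than parameters. They argue that other expressive families overfit in the same way. It therefore appears that a method with few fixed draws must accept a variational bias.

We show that it need not. We use the draws as Fourier coefficients of a two-dimensional surface in parameter space, and we optimize a shift of those coefficients. The optimizer overfits the draws, and the amount by which it does so turns a point on the surface into a posterior sample.

Our main result, Theorem 1, holds for any posterior with a bounded, continuous log-density Hessian. Its other assumption concerns the optimization: outside a small event, the selected local optimum must depend on the draws in a Lipschitz way and respect translations of the surface. The Fisher information relative to the true posterior is then at most $\varepsilon$, with a number of draws polylogarithmic in $D/\varepsilon$.

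The proof reverses the usual justification of LR. Ordinarily, one argues that accurate means lead to accurate LR covariances. We first prove that LR reproduces the covariances of the fitted sample, and then deduce that the sample has the right law.

The stability assumption always holds for strongly log-concave posteriors (Corollary 2). We also establish it, near a nondegenerate marginal mode, for a class of bounded-degree hierarchical models (Theorem 3). The class allows unknown variance components and interacting random effects, as in Bradley–Terry models. Its log densities can have indefinite Hessians throughout the bulk of the posterior.

The construction has a cost. Our number of draws controls the size of the optimization problem, while the number of model evaluations is set by a deterministic quadrature rule. Our bound on the latter is polylogarithmic for analytic factor models and polynomial in $D$ under weaker conditions (Proposition 4).

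Section 2 fixes notation and Section 3 describes the method. Section 4 states the guarantees. Section 5 discusses earlier work, including the physics from which the construction comes. The appendices contain the proofs.

## 2 Setup

Let $\theta\in\mathbb R^D$ and $V(\theta)=-\log p(\theta,y)$, and write $\Pi\propto e^{-V}$ for the posterior.

**Assumption 1 (Bounded curvature).** The function $V$ is $C^2$, and $\|\nabla^2V\|\le1$ everywhere.

Any known bound on the Hessian can be reduced to this one by rescaling $\theta$. Negative eigenvalues are allowed.

We measure accuracy by the relative Fisher information
$$
\mathcal I(\nu\mid\Pi)=\mathbb E_\nu\left|\nabla\log\frac{d\nu}{d\Pi}\right|^2 .
$$
It vanishes only at $\nu=\Pi$, and it is a standard criterion when log-concavity is unavailable (Balasubramanian et al., 2022). We use two consequences:
$$
\mathrm{TV}(\nu,\Pi)^2\le \tfrac14C_\Pi\,\mathcal I(\nu\mid\Pi),
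\qquad
W_2(\nu,\Pi)^2\le\kappa^2\,\mathcal I(\nu\mid\Pi).
\tag{1}
$$
The first holds if $\Pi$ has Poincaré constant $C_\Pi$, and follows by applying the Poincaré inequality to $\sqrt{d\nu/d\Pi}$. The second holds if $\nabla^2V\succeq I/\kappa$, by the logarithmic Sobolev and Talagrand inequalities (Bakry et al., 2014).

We write $\nu_s=\nu*\mathcal N(0,sI)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

## 3 Our Method

Choose a side length $L\ge2$ and a frequency cutoff $\Omega\ge2$, and let $\mathbb T=(\mathbb R/L\mathbb Z)^2$. Let $e_0,\dots,e_{N-1}$ be the real orthonormal Fourier basis functions on $\mathbb T$ with frequencies $\xi_j\in L^{-1}\mathbb Z^2$ satisfying $|\xi_j|\le\Omega$. Take $e_0=1/L$. The number of these functions is $N\le9L^2\Omega^2$.

For $w=(w_0,\dots,w_{N-1})\in(\mathbb R^D)^N$, define a surface $bw:\mathbb T\to\mathbb R^D$ by
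$$
(bw)(x)=\sum_j\sqrt{k_j}\,e_j(x)\,w_j,\qquad k_j=e^{-\pi|\xi_j|^2}.
$$
Then $K:=b^*b$ is diagonal with entries $k_j$.

Draw $N$ independent standard normal vectors $Z=(z_0,\dots,z_{N-1})$ once. Our objective is
$$
\widehat{\mathcal L}(\eta\mid Z)=\frac1{L^2}\left[\int_{\mathbb T}\Big(V(\varphi(x))-\tfrac12|\varphi(x)|^2\Big)dx+\tfrac12|\eta|^2\right],
\qquad \varphi=b(\eta+Z).
\tag{2}
$$
This is a fixed-draw mean-field objective for a model on the coefficients $w$. That model has a standard normal prior, and its negative log likelihood is the integral in (2). The variational distribution is $\mathcal N(\eta,I)$, whose divergence from the prior is $|\eta|^2/2$.

In terms of $w=\eta+Z$, we have $L^2\widehat{\mathcal L}=J(w;Z)+|Z|^2/2$, where
$$
J(w;Z)=\int_{\mathbb T}V(bw)+\tfrac12\langle w,(I-K)w\rangle-\langle Z,w\rangle .
\tag{3}
$$
The Hessian of $J$ is
$$
H=b^*\nabla^2V(\varphi)\,b+I-K .
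\tag{4}
$$

> **Algorithm 1.**
> 1. Draw $Z$ and keep it fixed.
> 2. Find a local minimizer $w$ of $J(\cdot\,;Z)$, and set $\varphi=bw$.
> 3. Report the sample $\hat\theta=\varphi(0)$.
> 4. For a quantity of interest $f$, report $\hat f=L^{-2}\int f(\varphi)$ and the LR covariances below.

### 3.1 Linear response covariances

Following Giordano, Broderick and Jordan (2018), we replace $V$ by $V-tg$ and differentiate $\hat f$ at $t=0$. When $H$ is invertible, this gives
$$
\mathrm{LR}(f,g)=L^{-2}\big\langle b^*\nabla f(\varphi),\,H^{-1}b^*\nabla g(\varphi)\big\rangle .
\tag{5}
$$

One case can be computed exactly. For $v\in\mathbb R^D$, let $\bar v$ be the coefficients of the constant surface $v$. Since $k_0=1$, equation (4) gives $H\bar v=b^*\nabla^2V(\varphi)v$. Hence, for each coordinate $d$,
$$
\mathrm{LR}(\partial_dV,g)=L^{-2}\int_{\mathbb T}\partial_dg(\varphi).
\tag{6}
$$
This is the LR counterpart of Stein's identity $\mathrm{Cov}_\Pi(\partial_dV,g)=\mathbb E_\Pi\partial_dg$.

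### 3.2 Stability and Monte Carlo error

Translating a surface by $x\in\mathbb T$ acts on its coefficients by an orthogonal matrix $S_x$, defined by $(bS_xw)(x')=(bw)(x+x')$. The objective satisfies $J(S_xw;S_xZ)=J(w;Z)$.

**Definition (Stable optimum).** A map $Z\mapsto w(Z)$ is *$(\kappa,\delta)$-stable* if:

1. it is $\kappa$-Lipschitz;
2. it is equivariant, meaning that $w(S_xZ)=S_xw(Z)$ for all $x$;
3. the event $\mathcal G=\{\nabla_wJ(w(Z);Z)=0,\ H\succeq0\}$ has probability at least $1-\delta$.

**Remark 1.** It suffices to construct such a map on a translation-invariant event of probability at least $1-\delta$. Kirszbraun's theorem gives a $\kappa$-Lipschitz extension $\tilde w$. The average $L^{-2}\int S_{-x}\tilde w(S_xZ)\,dx$ is equivariant and $\kappa$-Lipschitz, and it agrees with the original map on the event.

For a stable map, all the points $\varphi(x)$ have the same law, which we call $\nu$. Thus $\mathbb E\hat f=\mathbb E_\nu f$. If $f$ is 1-Lipschitz, then $\hat f$ is $(\kappa/L)$-Lipschitz in $Z$, so $\mathrm{Var}(\hat f)\le\kappa^2/L^2$ in every dimension. Independent fits can be used to estimate and reduce this variance.

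### 3.3 Computational considerations

In practice, one replaces the integral in (3) by the trapezoid rule on an $n\times n$ grid. Call the result $J_n$. A gradient of $J_n$ requires $n^2$ evaluations of $\nabla V$, which can run in parallel, together with fast Fourier transforms. As in DADVI, (5) can be computed by conjugate gradients. We first analyze $J$, and we bound the required $n$ in Section 4.5.

## 4 Accuracy in high dimensions

### 4.1 Normal posteriors

The normal case shows why the surface is two-dimensional. Take $V(\theta)=a\theta^2/2$ with $0<a\le1$. If we averaged (2) over $Z$ before optimizing, the optimum would be $\eta=0$. The variance of $\hat\theta$ would then be close to $1$, although the posterior variance is $1/a$.

With $Z$ fixed, the optimum is instead $w_j=z_j/(1-(1-a)k_j)$. In two dimensions, the map $\xi\mapsto e^{-\pi|\xi|^2}$ sends the measure $e^{-\pi|\xi|^2}d\xi$ to the uniform distribution on $(0,1)$. So, as $L,\Omega\to\infty$,
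$$
\mathrm{Var}(\hat\theta)=\frac1{L^2}\sum_j\frac{k_j}{(1-(1-a)k_j)^2}
\longrightarrow\int_0^1\frac{dk}{(1-(1-a)k)^2}=\frac1a .
$$
Overfitting supplies exactly the missing variance. We next show that the cancellation requires neither normality nor convexity.

### 4.2 Stable optima are accurate

**Theorem 1.** *Suppose that Assumption 1 holds and that $w$ is $(\kappa,\delta)$-stable, with $\kappa\ge2$ and $\delta\le1/2$. For suitable universal constants $c$ and $C$, set*
$$
\Delta=(\kappa L\Omega)^C\Big(\sqrt\delta+e^{-cL/\sqrt\kappa}+e^{-\Omega^2}\Big).
$$

*(a) For all $C^1$ functions $f,g$ with bounded gradients,*
$$
\big|\mathrm{Cov}_\nu(f,g)-\mathbb E[\mathrm{LR}(f,g)1_{\mathcal G}]\big|\le\Delta\,\|\nabla f\|_\infty\|\nabla g\|_{L^2(\nu)} .
$$

*(b) For all $0<s\le1$,*
$$
\mathcal I(\nu_s\mid\Pi)\le2Ds+8D\Delta^2/s .
$$

*In particular, let $0<\varepsilon<1$ and $\Lambda=\log(\kappa D/\varepsilon)$. Suppose that stability holds for $L=C'\sqrt\kappa\,\Lambda$ and $\Omega=C'\sqrt\Lambda$ with $\delta\le e^{-C'\Lambda}$, where $C'$ is a large universal constant. Then*
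$$
N=O\big(\kappa\log^3(\kappa D/\varepsilon)\big)
\qquad\text{and}\qquad
\mathcal I(\nu_{\varepsilon/(4D)}\mid\Pi)\le\varepsilon .
$$

*Proof sketch.* A translation of the surface is a rotation of the draws. Gaussian integration by parts therefore expresses the spatial gradient of $\mathrm{Cov}(f(\varphi(x)),g(\varphi(0)))$ through $H^{-1}$. The identity $\nabla e^{-\pi|x|^2}=-2\pi xe^{-\pi|x|^2}$ shows that this gradient is nearly $-2\pi x$ times the LR kernel. Integrating along rays produces the area element of the plane and gives (a). Taking $f=\partial_dV$ and using (6) then gives an approximate Stein identity, which yields (b). Appendix A contains the full proof.

Fisher information is insensitive to the relative weights of well-separated modes, so a stable fit may describe only one mode accurately. In the next two settings, we obtain guarantees in Wasserstein distance and in total variation.

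### 4.3 Strongly log-concave posteriors

If $I/\kappa\preceq\nabla^2V\preceq I$, then (4) gives $I/\kappa\preceq H\preceq I$ everywhere. The objective has the same condition number bound as the problem of finding the posterior mode.

**Corollary 2.** *Suppose that Assumption 1 holds and $\nabla^2V\succeq I/\kappa$, with $\kappa\ge2$. For $0<\varepsilon<1$, there is a choice of $L$ and $\Omega$, depending only on $(\kappa,D,\varepsilon)$, for which $N=O(\kappa\log^3(\kappa D/\varepsilon))$ and the unique minimizer satisfies*
$$
W_2(\nu,\Pi)\le\varepsilon,\qquad
\big|\mathbb E\,\mathrm{LR}(f,g)-\mathrm{Cov}_\Pi(f,g)\big|\le\varepsilon
$$
*for all 1-Lipschitz $C^1$ functions $f,g$. Moreover,*
$$
\Big|\mathbb E\min_\eta\widehat{\mathcal L}(\eta\mid Z)+\log p(y)-\tfrac D2\log2\pi\Big|\le\varepsilon .
$$

The proof is in Appendix B. The last display says that the expected optimal value, evaluated on the draws used for fitting, determines the log evidence to within $\varepsilon$.

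### 4.4 Hierarchical models

Let $\theta=(\gamma,\lambda_1,\dots,\lambda_P)$ consist of a global parameter and $P$ local parameters, with
$$
V(\gamma,\lambda)=\sum_i\ell_i(\gamma,\lambda_{S_i}),\qquad \emptyset\ne S_i\subseteq\{1,\dots,P\}.
$$
When every $S_i$ is a singleton, this is the global–local structure of Giordano et al. (2024). Define the normalized marginal potential
$$
m(\gamma)=-\frac1P\log\int e^{-V(\gamma,\lambda)}d\lambda ,
$$
and place the origin of $\gamma$ at a marginal mode.

**Assumption 2 (A regular hierarchical model).** There are constants $\alpha,r\in(0,1]$ and $M\ge2$, independent of $P$, such that the following hold for $|\gamma|\le r$ and all $\lambda$.

1. The dimensions of $\gamma$ and of each $\lambda_p$ are at most $M$. Each $S_i$ has at most $M$ elements, and each $p$ belongs to at most $M$ sets $S_i$.
2. Each $\ell_i$ is $C^3$. Its derivatives of orders one to three are bounded by $M(1+|\lambda_{S_i}|)^M$. Its second and third derivatives in $\lambda$ alone are bounded by $M$.
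3. The blocks $V_{pp'}$ of $\nabla_\lambda^2V$ satisfy $\mathrm{eig}_{\min}(V_{pp})-\sum_{p'\ne p}\|V_{pp'}\|\ge\alpha$.
4. We have $\nabla m(0)=0$ and $\nabla^2m(\gamma)\succeq\alpha I$.

**Example 1.** Consider a Bradley–Terry model with normal player effects, a smooth prior on their unknown log standard deviation, and boundedly many matches per player. The conditional Hessian is a weighted graph Laplacian plus the prior precision. Conditions 1–3 therefore hold on any bounded range of the log standard deviation. Condition 4 asks that the data determine this parameter at the usual $P^{-1/2}$ rate.

**Example 2.** Assumption 2 does not imply local log-concavity. Let $y_p\sim\mathcal N(\lambda_p,1)$ and $\lambda_p\sim\mathcal N(0,1/\tau)$, with a locally flat prior on the log standard deviation. The Schur complement of the $\lambda$ block of $\nabla^2V$ is $2\tau|\lambda|^2(1-\tau)/(1+\tau)$. It is negative whenever $\tau>1$ and $\lambda\ne0$, while condition 4 can hold at such a value of $\tau$.

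Let $\Pi_r$ be the posterior conditioned on $|\gamma|\le r$.

**Theorem 3.** *Suppose that Assumption 2 holds, and allow constants to depend on $(\alpha,r,M)$. For all sufficiently large $P$, there are scalar rescalings of $\gamma$ and $\lambda$, a smoothing variance $s\le e^{-c\log^2P}$, and a choice of $L$ and $\Omega$ with $N\le(\log P)^C$ such that the following holds.*

*On an event $\mathcal E$ of probability at least $1-e^{-c\log^2P}$, one can select a local minimizer of $J$ for which the law $\nu$ of $\hat\theta$ satisfies*
$$
\mathrm{TV}(\nu_s,\Pi_r)\le e^{-c\log^2P}.
$$
*The output may be defined arbitrarily outside $\mathcal E$. For $C^1$ functions $f,g$ that are 1-Lipschitz in the rescaled coordinates,*
$$
\big|\mathbb E[\mathrm{LR}(f,g)1_{\mathcal E}]-\mathrm{Cov}_{\Pi_r}(f,g)\big|\le e^{-c\log^2P}.
$$

*Proof sketch.* We minimize over the local parameters first. The Hessian of the remaining problem contains an LR covariance of $\nabla_\gamma V$. By Theorem 1, applied conditionally on $\gamma$, its expectation is nearly the true conditional covariance. The reduced objective therefore has the curvature of the marginal posterior, which is positive. This gives stability, and a second application of Theorem 1 finishes the argument. See Appendix C.

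For global–local models, Theorem 1 of Giordano et al. (2024) concerns the distance to the mean-field optimum with $O(\log P)$ draws. Theorem 3 uses polylogarithmically many draws and controls the distance to the joint posterior of all the parameters around the marginal mode.

### 4.5 The number of model evaluations

We call $V$ an *analytic factor model* with constant $M$ if
$$
V(\theta)=\text{a quadratic polynomial}+\sum_{i=1}^F\ell_i(A_i\theta),
$$
where each $A_i$ has norm at most one and at most $M$ rows. We require $\ell_i$ to extend holomorphically, with $\|\nabla^2\ell_i\|\le M$, to the complex $1/M$-neighborhood of a real convex set $\Theta_i$.

**Proposition 4.** *In the setting of Theorem 1, let $M\ge2$. Suppose that either $\nabla^2V\succeq I/\kappa$ or $\nabla^2V$ is $M$-Lipschitz. Let $0<\varepsilon<1$. Outside an event of probability $\delta+\varepsilon$, the objective $J_n$ has a local minimizer within $\varepsilon$ of $w(Z)$ in each of these cases:*

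*(a) The number $n$ exceeds a fixed polynomial in $D,\kappa,M,L,\Omega$ and $1/\varepsilon$.*

*(b) The function $V$ is an analytic factor model with constant $M$, we have $A_i\varphi(x)\in\Theta_i$ for all $i$ and $x$, and $n$ exceeds a fixed polynomial in $\kappa,M,L,\Omega$ and $\log(F/\varepsilon)$.*

See Appendix D for the proof. After rescaling, logistic regression with a normal prior and any design matrix satisfies (b), with $\Theta_i=\mathbb R$ and a universal $M$. Part (b) also gives polylogarithmically many nodes in Examples 1 and 2 under Assumption 2. In the strongly log-concave case, $J_n$ has the same Hessian bounds as $J$ once $n>2L\Omega$, so standard convex optimization finds its minimizer.

## 5 Related work

The construction comes from the dimensional reduction of Parisi and Sourlas (1979). In its simplest form, a solution of $(m^2-\Delta_x)\phi+\nabla U(\phi)=\text{white noise}$ on $\mathbb R^2$ has a Gibbs distribution at each point. Klein, Landau and Perez (1984) gave a rigorous treatment of the associated supersymmetric model. Albeverio, De Vecchi and Gubinelli (2020) proved the identity for the equation itself under convexity. For a class of nonconvex potentials, they proved nonconstructively that some weak solution satisfies a reweighted version with a spatial cutoff.

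The relation between covariance and response that we use is known in physics as a supersymmetric Ward identity (Tissier and Tarjus, 2011). The failure of dimensional reduction has been attributed to jumps of the minimizer (Tarjus, Baczyk and Tissier, 2013), which motivates our stability condition. Our contributions are a quantitative theorem for finitely many draws without convexity, the verification of its hypothesis for hierarchical models, and the quadrature analysis.

Minimizing a randomly perturbed log posterior gives exact samples in linear Gaussian models (Papandreou and Yuille, 2010). For nonlinear models, randomize-then-optimize methods correct their output by importance weights or Metropolis steps (Bardsley et al., 2014). Algorithm 1 uses no such correction.

Within variational inference, Burroni, Domke and Sheldon (2023) study fixed draws with increasing sample sizes. Kim et al. (2025) prove nearly dimension-independent convergence of stochastic gradients for mean-field families. These methods target the best member of a family. Its own error can be small in large-sample regimes (Katsevich and Rigollet, 2024), but need not be in high dimensions (Qiu, 2023).

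Within the sampling literature, Lee, Song and Vempala (2018) obtain polylogarithmic gradient complexity for a class that includes logistic regression with incoherent data. OpenAI (2026) obtains subpolynomial query complexity for general well-conditioned log-concave targets. Proposition 4(a) does not improve that query bound.

## 6 Conclusion

We have shown that a small set of fixed draws need not force a variational bias. For the objective (2), under bounded curvature, a stable optimum gives a sample that is close to the posterior in Fisher information. The number of draws is polylogarithmic in the dimension and the inverse error.

Several limitations remain. The smallest eigenvalue of $H$ measures stability locally, but one fit does not certify it. Theorem 3 identifies a good local optimum and does not show that an optimizer reaches it from every starting point. We have not optimized constants or run experiments, so the practical choice of $L$, $\Omega$ and $n$ is open.

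## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

Represent points of $\mathbb T$ in $[-L/2,L/2)^2$, and write $|x-y|$ for torus distance. Call a quantity *negligible* if it is bounded by $(\kappa L\Omega)^C(e^{-cL/\sqrt\kappa}+e^{-\Omega^2})$.

The operator $bb^*$ is convolution with
$$
k_\Omega(x)=L^{-2}\sum_{|\xi|\le\Omega}e^{-\pi|\xi|^2}e^{2\pi\mathrm i\xi\cdot x}.
$$
By Poisson summation, the untruncated sum is $k(x)=\sum_{h\in\mathbb Z^2}e^{-\pi\|x+Lh\|_2^2}$. Bounding the omitted terms gives
$$
\|k-k_\Omega\|_\infty+\|\nabla k-\nabla k_\Omega\|_\infty\le Ce^{-\Omega^2}.
\tag{7}
$$
The two convolution operators differ by at most $e^{-\pi\Omega^2}$ on $L^2$. We have $\|b\|\le1$, and the evaluation map $b(x):w\mapsto(bw)(x)$ satisfies $\|b(x)\|^2=k_\Omega(0)\le2$.

The Lipschitz map $Z\mapsto\nabla_wJ(w(Z);Z)$ vanishes on $\mathcal G$, so its derivative vanishes almost everywhere on $\mathcal G$. Thus $H\,\partial w/\partial Z=I$ there. Since $H\succeq0$ and $w$ is $\kappa$-Lipschitz,
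$$
\partial w/\partial Z=H^{-1},\qquad H\succeq I/\kappa
\tag{8}
$$
almost everywhere on $\mathcal G$. Fix such a $Z$ until Section A.4.

Let $B$ be multiplication by $I-\nabla^2V(\varphi(x))$. Then $0\preceq B\preceq2I$ and $H=I-b^*Bb$. Define $R=bH^{-1}b^*$. Its kernel $R(x,y)=b(x)H^{-1}b(y)^\top$ has norm at most $2\kappa$.

For $y\in\mathbb T$ and $v\in\mathbb R^D$, define the vector measure
$$
\mu_{y,v}=v\,\delta_y+B(x)R(x,y)v\,dx .
$$
The identities $H^{-1}=I+b^*BbH^{-1}=I+H^{-1}b^*Bb$ give
$$
H^{-1}b(y)^\top v=b^*\mu_{y,v},\qquad R(\cdot,y)v=k_\Omega*\mu_{y,v},
\tag{9}
$$
$$
bH^{-1}=(I+RB)b,\qquad (I+RB)(I-bb^*B)=I .
\tag{10}
$$

### A.2 The response decays

**Lemma 5.** *We have $\|R(x,y)\|\le C\kappa e^{-c|x-y|/\sqrt\kappa}+C\kappa^2L^2e^{-\Omega^2}$.*

*Proof.* We use the exponential weights of Combes and Thomas (1973). If $e^{-\pi\Omega^2}>1/(4\kappa)$, the claim follows from $\|R(x,y)\|\le2\kappa$. So assume otherwise.

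By (8), $\|B^{1/2}bb^*B^{1/2}\|=\|b^*Bb\|\le1-1/\kappa$. Hence
$$
\mathcal A:=I-B^{1/2}(k*)B^{1/2}\succeq\frac1{2\kappa}I .
$$
The symmetric part of $e^{\tau|\cdot|}\mathcal Ae^{-\tau|\cdot|}$ is obtained by multiplying the kernel $k(x-y)$ by $\cosh(\tau(|x|-|y|))$. For $\tau\le1$, Schur's test bounds the resulting change in operator norm by
$$
2\int k(x)(\cosh\tau|x|-1)\,dx\le C\tau^2 .
$$
Take $\tau=c/\sqrt\kappa$, so that this is at most $1/(4\kappa)$. Then, for every $u\in L^2$,
$$
\|e^{\tau|\cdot|}\mathcal A^{-1}u\|_2\le4\kappa\|e^{\tau|\cdot|}u\|_2 .
$$

Take $y=0$ and $|v|=1$, and set $\psi=R(\cdot,0)v$. Then $\|\psi\|_2\le\sqrt2\kappa$. By (7) and (9),
$$
\psi=kv+k*(B\psi)+\rho,\qquad\|\rho\|_\infty\le C\kappa Le^{-\Omega^2}.
\tag{11}
$$
Thus $B^{1/2}\psi=\mathcal A^{-1}B^{1/2}kv+\mathcal A^{-1}B^{1/2}\rho$. The first term has weighted $L^2$ norm at most $C\kappa$. The second has $L^2$ norm at most $C\kappa^2L^2e^{-\Omega^2}$. Substitute these into (11), and apply Cauchy–Schwarz with $\|e^{\tau|\cdot|}k\|_2\le C$. This gives the claimed pointwise bound. Other values of $y$ are handled by centering the weight at $y$. ∎

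For $|v|\le1$, it follows that $\mu_{y,v}$ has total variation at most $C\kappa L^2$. Its total variation at distance more than $L/16$ from $y$ is negligible.

### A.3 A commutator identity

Write $S_x=\exp(x_1T_1+x_2T_2)$. The matrices $T_1,T_2$ commute, are antisymmetric, have norm at most $2\pi\Omega$, and satisfy $bT_i=\partial_ib$.

**Lemma 6.** *Uniformly in $x\in\mathbb T$, the matrix*
$$
b(x)H^{-1}T_iH^{-1}b(0)^\top+2\pi x_iR(x,0)
$$
*has negligible norm.*

*Proof.* Fix a unit vector $v$, and put $\psi=R(\cdot,0)v$ and $\mu=\mu_{0,v}$. By (10),
$$
bH^{-1}T_iH^{-1}b(0)^\top v=(I+RB)\partial_i\psi .
$$
The coordinate function $x_i$ vanishes at the origin, so $x_i\mu=x_iB\psi\,dx$. Using (9), we get
$$
\big[(I-bb^*B)(x_i\psi)\big](x)=\int(x_i-y_i)k_\Omega(x-y)\,\mu(dy).
$$
By the second identity in (10), the matrix in the lemma applied to $v$ is therefore the value at $x$ of
$$
(I+RB)\int E(\cdot,y)\,\mu(dy),
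$$
where
$$
E(x,y)=\partial_ik_\Omega(x-y)+2\pi(x_i-y_i)k_\Omega(x-y).
$$

We have $|E|\le CL$ everywhere. Replacing $k_\Omega$ by $k$ changes $E$ negligibly, by (7), and gives
$$
-2\pi L\sum_{h\ne0}h_i\,e^{-\pi\|x-y+Lh\|_2^2}.
$$
If $|y|\le L/4$ and $h\neq0$, then $\|x-y+Lh\|_\infty\ge L\|h\|_\infty/4$, so this sum is negligible. The remaining values of $y$ carry negligible total variation under $\mu$. Finally, $\|I+RB\|_{L^\infty\to L^\infty}\le1+4\kappa L^2$. ∎

### A.4 Proof of part (a)

Normalize $\|\nabla f\|_\infty=1$. Set
$$
X_x=f(\varphi(x)),\qquad Y=g(\varphi(0)),\qquad \mathcal C(x)=\mathrm{Cov}(X_x,Y),
$$
$$
\mathcal R(x)=\mathbb E\big[\nabla f(\varphi(x))^\top R(x,0)\nabla g(\varphi(0))\,1_{\mathcal G}\big].
$$
The event $\mathcal G$ is translation invariant, so $\int_{\mathbb T}\mathcal R=\mathbb E[\mathrm{LR}(f,g)1_{\mathcal G}]$. Below, $\approx$ means equality up to $\Delta\|\nabla g\|_{L^2(\nu)}$, for suitable constants in $\Delta$.

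*The gradient of $\mathcal C$.* Equivariance gives $X_x(Z)=X_0(S_xZ)$. For smooth $X_0$ and $Y$, Gaussian integration by parts yields
$$
\partial_i\mathcal C(x)=\mathbb E\big[\langle\nabla X_x,T_iZ\rangle(Y-\mathbb EY)\big]=\mathbb E\langle\nabla X_x,T_i\nabla Y\rangle .
\tag{12}
$$
The second-derivative term vanishes because $T_i$ is antisymmetric. Approximation in the Gaussian Sobolev space $W^{1,2}$ extends the equality of the outer terms to Lipschitz $X_0$ and $Y$.

We always have $|\nabla X_x|\le\sqrt2\kappa$ and $|\nabla Y|\le\sqrt2\kappa|\nabla g(\hat\theta)|$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C\kappa^2\Omega\sqrt\delta\,\|\nabla g\|_{L^2(\nu)}$ to (12). On $\mathcal G$, we use (8) and Lemma 6. The result is
$$
\nabla\mathcal C(x)\approx-2\pi x\,\mathcal R(x).
$$
Integrate along each ray from the origin to radius $L/4$, and average over directions. In polar coordinates, this gives
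$$
\mathcal C(0)-\operatorname*{avg}_{|x|=L/4}\mathcal C(x)\approx\int_{|x|\le L/4}\mathcal R\approx\int_{\mathbb T}\mathcal R,
\tag{13}
$$
where the last step uses Lemma 5.

*The boundary term.* Let $Z_t=tZ+\sqrt{1-t^2}\,Z'$, with $Z'$ an independent copy of $Z$. The Gaussian covariance formula states that
$$
\mathcal C(x)=\int_0^1\mathbb E\langle\nabla X_x(Z),\nabla Y(Z_t)\rangle\,dt .
$$
The event that $Z$ or $Z_t$ lies outside $\mathcal G$ has probability at most $2\delta$ and is handled as before. Otherwise, (9) expresses the inner product as
$$
\iint k_\Omega(y-y')\,\mu_{x,v}(dy)\cdot\mu'_{0,v'}(dy').
$$
Here $|v|\le1$, the primed measure is computed at $Z_t$, and $v'=\nabla g(\hat\theta(Z_t))$.

Up to negligible parts, the two measures lie within $L/16$ of $x$ and of $0$. For $|x|=L/4$, these regions are at least $L/8$ apart, where $k_\Omega$ is negligible. The integral is thus a negligible multiple of $|v'|$, and $\mathcal C(x)\approx0$. Together with (13), this proves (a).

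### A.5 Proof of part (b)

On $\mathcal G$, stationarity in $w_0$ gives $\int\nabla V(\varphi)=Lz_0$. So
$$
X=L^{-2}\int\partial_dV(\varphi)-z_{0,d}/L
$$
vanishes on $\mathcal G$. It is $((\kappa+1)/L)$-Lipschitz and has mean $\mathbb E_\nu\partial_dV$. From $(\mathbb EX)^2\le\delta\,\mathbb EX^2$ and the Gaussian Poincaré inequality,
$$
|\mathbb E_\nu\partial_dV|\le\sqrt{2\delta}\,(\kappa+1)/L .
$$
Apply part (a) with $f=\partial_dV$, and use (6). After enlarging the constant in $\Delta$, we obtain
$$
\big|\mathbb E_\nu[g\,\partial_dV-\partial_dg]\big|\le\Delta\big(\|g\|_{L^2(\nu)}+\|\nabla g\|_{L^2(\nu)}\big).
\tag{14}
$$

Let $\theta'=\hat\theta+\sqrt s\,\zeta$, with $\zeta$ an independent standard normal vector. For $h\in C_c^\infty$, take $g(\theta)=\mathbb Eh(\theta+\sqrt s\,\zeta)$. Jensen's inequality gives $\|g\|_{L^2(\nu)}\le\|h\|_{L^2(\nu_s)}$. The formula $\nabla g(\theta)=s^{-1/2}\mathbb E[\zeta h(\theta+\sqrt s\,\zeta)]$ and Bessel's inequality give $\|\nabla g\|_{L^2(\nu)}\le s^{-1/2}\|h\|_{L^2(\nu_s)}$.

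Integration by parts shows that
$$
\mathbb E_{\nu_s}\Big[h\,\partial_d\log\frac{d\nu_s}{d\Pi}\Big]
=\mathbb E\big[h(\theta')(\partial_dV(\theta')-\partial_dV(\hat\theta))\big]+\mathbb E_\nu[g\,\partial_dV-\partial_dg].
$$
By (14) and duality,
$$
\Big\|\partial_d\log\frac{d\nu_s}{d\Pi}\Big\|_{L^2(\nu_s)}\le\|\partial_dV(\theta')-\partial_dV(\hat\theta)\|_{L^2}+\frac{2\Delta}{\sqrt s}.
$$
Square, sum over $d$, and use $\mathbb E|\nabla V(\theta')-\nabla V(\hat\theta)|^2\le sD$. This proves (b).

For large $C'$, the final choice of parameters in the theorem gives $\Delta\le\varepsilon/(8D)$. Taking $s=\varepsilon/(4D)$ proves the last claim. ∎

## Appendix B. Proof of Corollary 2

The function $J$ is $1/\kappa$-strongly convex, and $Z$ enters only through its linear term. Its minimizer is therefore unique and $\kappa$-Lipschitz. Uniqueness implies equivariance, so the minimizer is $(\kappa,0)$-stable.

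Whenever $\Delta\le1$, Theorem 1(b) with $s=\Delta$ and (1) give
$$
W_2(\nu,\Pi)\le\sqrt{D\Delta}+\kappa\sqrt{10D\Delta}\le5\kappa\sqrt{D\Delta}=:W .
\tag{15}
$$
A 1-Lipschitz function has variance at most $\kappa$ under $\Pi$. Coupling $\nu$ and $\Pi$ optimally therefore gives
$$
|\mathrm{Cov}_\nu(f,g)-\mathrm{Cov}_\Pi(f,g)|\le2\sqrt\kappa\,W+W^2.
$$
Theorem 1(a) adds an error of at most $\Delta$.

For the evidence, translating $V$ changes $\min J$ by a linear function of $z_0$, which has mean zero. So assume that the mode is at the origin. Put $U=V-|\theta|^2/2$ and $V_t=|\theta|^2/2+tU$ for $0\le t\le1$. Every $V_t$ satisfies the same curvature bounds and has its minimum at zero. Let $\nu^t$ and $\Pi^t$ be the corresponding laws.

At $t=0$, the minimum of (2) is zero. The envelope theorem and differentiation of the normalizing constant give, respectively,
$$
\mathbb E\min\widehat{\mathcal L}=\int_0^1\mathbb E_{\nu^t}U\,dt,\qquad
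-\log p(y)+\tfrac D2\log2\pi=\int_0^1\mathbb E_{\Pi^t}U\,dt .
$$
Since $|\nabla U(\theta)|\le|\theta|$ and $\mathbb E_{\Pi^t}|\theta|^2\le\kappa D$, the integrands differ by at most $W\sqrt{\kappa D}+W^2$.

Choose $L$ and $\Omega$ as in Theorem 1, with a larger universal constant $C'$. All of these errors are then at most $\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

Constants here may depend on $(\alpha,r,M)$. We write $\epsilon_P$ for any quantity bounded by $e^{-c\log^2P}$ for large $P$. This notation absorbs polynomial factors in $P$.

### C.1 Localization

We first replace $V$ by a potential with globally bounded curvature.

For $|\gamma|\le r$, condition 3 makes the conditional law of $\lambda$ strongly log-concave. Each $\lambda_p$ is therefore sub-Gaussian about its mean, with a constant variance proxy.

The means are also bounded. We have $\mathbb E\nabla_{\lambda_p}V=0$, and $\nabla_{\lambda_p}V$ is a Lipschitz function of boundedly many coordinates. Hence $|\nabla_{\lambda_p}V(\gamma,\mathbb E\lambda)|\le C$. The same bound holds at $\lambda=0$. The Hessian averaged over the segment between these points still satisfies condition 3, so $\max_p|\mathbb E\lambda_p|\le C$.

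Set $\rho=\log P$ and $r_1=c_1\rho^{-M}$. Let $\chi$ be a smooth cutoff that equals one on the unit ball and zero outside the ball of radius two. Define
$$
V_0=\sum_i\Big[\ell_i(0,\lambda_{S_i})+\chi(\gamma/r_1)\,\chi(\lambda_{S_i}/\rho)\big(\ell_i(\gamma,\lambda_{S_i})-\ell_i(0,\lambda_{S_i})\big)\Big].
$$
The first two $\lambda$-derivatives of each cutoff term are $O(r_1\rho^M)$. For small $c_1$, condition 3 thus holds for $V_0$ at every $\gamma$, with margin $\alpha/2$. The preceding moment bounds apply to $V_0$ as well.

For $|\gamma|\le r_1$, the two potentials agree on $\{\max_i|\lambda_{S_i}|\le\rho\}$. Both conditional laws give this set probability $1-\epsilon_P$. The formulas
$$
P\nabla m=\mathbb E[\nabla_\gamma V\mid\gamma],\qquad
P\nabla^2m=\mathbb E[\nabla_\gamma^2V\mid\gamma]-\mathrm{Cov}(\nabla_\gamma V\mid\gamma)
\tag{16}
$$
show that the first two derivatives of $m$ and of the new marginal potential $m_0$ differ by $\epsilon_P$ on this ball. Together with the conditional Poincaré inequality, they also give $\|\nabla^2m_0\|\le t_0$ everywhere, for some $t_0\le(\log P)^C$.

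Choose a smooth convex function $\omega$ that vanishes on the ball of radius $1/2$, has bounded second and third derivatives, and satisfies $\nabla^2\omega\succeq I$ outside the unit ball. Put
$$
\tilde V=V_0+P(t_0+1)r_1^2\,\omega(\gamma/r_1).
$$
Its marginal potential has Hessian at least $\alpha I/2$ everywhere and gradient of size $\epsilon_P$ at zero. The potentials $V$ and $\tilde V$ agree on
$$
\mathcal S=\{|\gamma|\le r_1/2,\ \max_i|\lambda_{S_i}|\le\rho\}.
$$
Both $\Pi_r$ and $\tilde\Pi\propto e^{-\tilde V}$ give $\mathcal S$ probability $1-\epsilon_P$. Hence $\mathrm{TV}(\Pi_r,\tilde\Pi)\le\epsilon_P$.

Until Section C.5, write $V$ and $m$ for the modified functions. Rescale $\lambda$ by a constant so that the block row sums of $\nabla^2_\lambda V$ are at most $1/2$. After decreasing $\alpha$, condition 3 and $\nabla^2m\succeq\alpha I$ hold everywhere. Divide the added term equally among the factors, whose number is of order $P$. Let $1\le t\le(\log P)^C$ bound the second and third derivatives of every factor. Choose
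$$
a=C_2t^2,\qquad L=a\log^2P,\qquad\Omega=\log P,
$$
with $C_2$ large. Then $N\le(\log P)^C$.

We apply the method in the coordinates $(a\sqrt P\gamma,\lambda)$. The global block of the Hessian then has norm at most $Ct/a^2$, and the cross block has norm at most $Ct/a$. So Assumption 1 holds.

### C.2 Eliminating the local parameters

Write $w=(a\sqrt P\,u,w^\lambda)$ and $Z=(Z^\gamma,Z^\lambda)$, so that $\gamma(x)=(bu)(x)$. Define
$$
\Phi(u)=\frac1P\min_{w^\lambda}\Big\{\int V(bu,bw^\lambda)+\tfrac12\langle w^\lambda,(I-K)w^\lambda\rangle-\langle Z^\lambda,w^\lambda\rangle\Big\}.
$$
After this partial minimization, $J/P$ becomes
$$
\Psi(u)=\Phi(u)+\tfrac{a^2}2\langle u,(I-K)u\rangle-\tfrac a{\sqrt P}\langle Z^\gamma,u\rangle .
$$
The inner problem is $\alpha$-strongly convex. Its minimizers at $(u,Z)$ and $(\tilde u,\tilde Z)$ satisfy
$$
|w^\lambda-\tilde w^\lambda|\le C\big(|Z-\tilde Z|+t\sqrt P\,|u-\tilde u|\big).
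\tag{17}
$$
Since $\nabla\Phi=P^{-1}b^*\nabla_\gamma V$, the gradient $\nabla\Psi(u)$ is $(Ca/\sqrt P)$-Lipschitz in $Z$.

Let $B$ and $R$ now refer to the inner problem, and let $\Gamma(x)=\nabla_\lambda\nabla_\gamma V$ along the surface. For a unit direction $u'$, put $\psi=bu'$. Then
$$
\begin{aligned}
P\,\nabla^2\Phi[u',u']
&=\min_{w'}\Big\{\int\nabla^2V\big[(\psi,bw')^{\otimes2}\big]+\langle w',(I-K)w'\rangle\Big\}\\
&=\int\psi^\top\nabla^2_\gamma V\,\psi-\langle\Gamma\psi,R\Gamma\psi\rangle .
\end{aligned}
\tag{18}
$$
The minimizing surface is $bw'=-R\Gamma\psi$. It is also the derivative of the local surface in the direction $u'$.

By condition 3, the block row sums of $B$ are at most $1-\alpha$. By (7), $\|k_\Omega\|_{L^1}\le1+\epsilon_P$. The identity $R=bb^*+bb^*BR$ therefore shows that $R$ is bounded by a constant in the norm $\sup_{x,p}|\cdot|$. Consequently,
$$
\sup_{x,p}|(R\Gamma\psi)_p(x)|\le Ct .
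\tag{19}
$$
To compare (18) at $(u,Z)$ and $(\tilde u,\tilde Z)$, use the minimizing $w'$ of each as a competitor in the other. The third-derivative bound, (19), and Cauchy–Schwarz over the factors give
$$
\begin{aligned}
\|\nabla^2\Phi(u;Z)-\nabla^2\Phi(\tilde u;\tilde Z)\|
&\le Ct^3L\big(|u-\tilde u|+P^{-1/2}|w^\lambda-\tilde w^\lambda|\big)\\
&\le Ct^4L\big(|u-\tilde u|+P^{-1/2}|Z-\tilde Z|\big).
\end{aligned}
\tag{20}
$$

### C.3 The expected curvature

At $u=0$, the inner problem is our method applied to the strongly convex potential $V(0,\cdot)$. Theorem 1(a) and (15) apply with constant $\kappa$, with $\delta=0$, and with $\Delta\le\epsilon_P$. By (16), it follows that $|\mathbb E\nabla\Psi(0)|\le\epsilon_P$.

Set $Q(x)=P^{-1}\mathbb E[\Gamma(x)^\top R(x,0)\Gamma(0)]$. Its integral is $P^{-1}$ times the expected LR covariance matrix of $\nabla_\gamma V$. The same results give
$$
\Big\|P^{-1}\mathbb E\nabla_\gamma^2V-\int Q-\nabla^2m(0)\Big\|\le\epsilon_P .
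$$
Since $\|\Gamma\|\le Ct\sqrt P$, Lemma 5 gives $\int|x|\,\|Q(x)\|\,dx\le Ct^2$.

Take expectations in (18). Its last term, divided by $P$, becomes $\iint\psi(x)^\top Q(x-y)\psi(y)\,dx\,dy$. Replacing $\psi(y)$ by $\psi(x)$ changes this by at most $Ct^2\|\psi\|_2\|\nabla\psi\|_2$. Thus
$$
\mathbb E\nabla^2\Phi(0)[u',u']\ge\tfrac\alpha2\|\psi\|_2^2-Ct^4\|\nabla\psi\|_2^2 .
$$
We have $\|\psi\|_2^2=\langle u',Ku'\rangle$. The inequality $ve^{-v}\le1-e^{-v}$ gives $\|\nabla\psi\|_2^2\le4\pi\langle u',(I-K)u'\rangle$. For large $C_2$, we conclude that
$$
\mathbb E\nabla^2\Psi(0)\succeq\tfrac\alpha2K+(a^2-Ct^4)(I-K)\succeq\tfrac\alpha2I .
\tag{21}
$$

### C.4 Stability

Consider the translation-invariant event
$$
\mathcal E_0=\big\{|\nabla\Psi(0)|\le P^{-1/3},\ \ \nabla^2\Psi(0)\succeq\tfrac\alpha4I\big\}.
$$
The gradient and Hessian have polylogarithmically many entries. Each entry is Lipschitz in $Z$ with constant $(\log P)^C/\sqrt P$. Gaussian concentration and Section C.3 give $\mathbb P(\mathcal E_0^c)\le\epsilon_P$.

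On $\mathcal E_0$, inequality (20) makes $\Psi$ strongly convex with constant $\alpha/8$ on the ball $|u|\le P^{-1/4}$. Its unique minimizer on that ball has $|u|\le CP^{-1/3}$, so it is interior. With the corresponding $w^\lambda$, it is a local minimizer of $J$. Uniqueness gives equivariance.

For $Z,\tilde Z\in\mathcal E_0$, strong convexity and the Lipschitz bound on $\nabla\Psi$ give
$$
|u(Z)-u(\tilde Z)|\le CaP^{-1/2}|Z-\tilde Z|.
$$
By (17), the full minimizer is $Ca^2$-Lipschitz on $\mathcal E_0$. Remark 1 extends it to a $(Ca^2,\epsilon_P)$-stable map. Since $L=a\log^2P$, Theorem 1 applies with $\Delta\le\epsilon_P$. Taking $s=\Delta$ gives $\mathcal I(\nu_s\mid\tilde\Pi)\le\epsilon_P$.

### C.5 Returning to the original posterior

Write $\bar\gamma=a\sqrt P\gamma$. Under $\tilde\Pi$, the law of $\bar\gamma$ has Poincaré constant at most $a^2/\alpha$. The conditional laws of $\lambda$ have constant at most $1/\alpha$. For a test function $h$,
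$$
\nabla_{\bar\gamma}\mathbb E[h\mid\bar\gamma]=\mathbb E[\nabla_{\bar\gamma}h\mid\bar\gamma]-\mathrm{Cov}(h,\nabla_{\bar\gamma}\tilde V\mid\bar\gamma).
$$
The covariance has norm at most $\alpha^{-1}\mathbb E[|\nabla_\lambda h|^2\mid\bar\gamma]^{1/2}$. The law of total variance now gives $C_{\tilde\Pi}\le Ca^2$. By (1) and Section C.1, $\mathrm{TV}(\nu_s,\Pi_r)\le\epsilon_P$.

It remains to show that the fitted surface lies where the two potentials agree. On $\mathcal E_0$, we have $\sup_x|\gamma(x)|\le CP^{-1/3}\le r_1/4$. By (19), each $\lambda_p(x)$ differs from its value at $u=0$ by at most $CtP^{-1/3}$.

At $u=0$, each $\lambda_p(x)$ is $C$-Lipschitz in $Z$. Its mean is bounded, by (15) and Section C.1. Its spatial gradient is at most $C|w^\lambda|\le C(|Z|+L\sqrt P)$, which is at most $P$ with probability $1-\epsilon_P$. Apply Gaussian concentration on a grid of mesh $1/P$, and take a union bound over the grid and over $p$. In the original units, this gives $\sup_{x,i}|\lambda_{S_i}(x)|\le\rho/2$ for the fitted surface, with probability $1-\epsilon_P$.

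Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$. On $\mathcal E$, the surface lies in the interior of $\mathcal S$. It is therefore a local minimizer of the original objective, with the same Hessian. Changing the output outside $\mathcal E$ changes its law by at most $\epsilon_P$ in total variation.

Finally, the law $\nu$ of the stable extension and $\Pi_r$ both have fourth moments polynomial in $P$. Since $s$ and $\mathrm{TV}(\nu_s,\Pi_r)$ are at most $\epsilon_P$, their covariances of 1-Lipschitz functions differ by $\epsilon_P$. Also, $|\mathrm{LR}(f,g)|\le Ca^2$ almost everywhere on $\mathcal G$, by (8). Theorem 1(a) gives the LR claim. ∎

## Appendix D. Proof of Proposition 4

Decrease $\varepsilon$ if necessary so that $\varepsilon\le c/(\kappa M)$. By (8) and either curvature hypothesis, $J$ is $1/(2\kappa)$-strongly convex on the ball of radius $\varepsilon$ about $w(Z)$, for almost every $Z\in\mathcal G$. On the boundary of this ball, $J$ exceeds its central value by at least $\varepsilon^2/(4\kappa)$. It therefore suffices to prove
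$$
\sup_{|w'-w(Z)|\le\varepsilon}|J_n(w')-J(w')|<\frac{\varepsilon^2}{8\kappa}.
\tag{22}
$$
For $n>2L\Omega$, the trapezoid rule integrates quadratic polynomials in $\varphi'=bw'$ exactly. Also, equivariance gives $\mathbb Ew=S_x\mathbb Ew$ for every $x$, so $\mathbb Ew_j=0$ for $j\ne0$.

*Part (a).* The Gaussian Poincaré and Markov inequalities give $\sum_{j\ne0}|w_j|^2\le\kappa^2ND/\varepsilon$ with probability at least $1-\varepsilon$. Subtract from $V$ its tangent plane at $\varphi'(0)$. The remaining integrand is Lipschitz in $x$ with constant $C\sum_{j\ne0}|w'_j|^2$. The error in (22) is thus at most $CL^3\kappa^2ND/(\varepsilon n)$, which proves (a).

*Part (b).* Gaussian concentration and a union bound show that, with probability at least $1-\varepsilon$,
$$
\max_{i,\,j\ne0}|A_iw'_j|\le S:=C\kappa\sqrt{M\log(FMN/\varepsilon)}
$$
throughout the ball. Summing the Fourier series gives, for $v\in\mathbb R^2$ with $|v|\le1$,
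$$
|A_i(\varphi'(x)-\varphi'(0))|\le CSL,\qquad
|A_i(\varphi'(x+\mathrm iv)-\varphi'(x))|\le CSL|v| .
$$
For $|v|\le\sigma:=c/(MSL)$, the point $A_i\varphi'(x+\mathrm iv)$ therefore lies in the domain of holomorphy of $\ell_i$.

Subtract from $\ell_i$ its tangent plane at $A_i\varphi(0)$. The resulting integrand is bounded by $CMS^2L^2$ on this strip. Its Fourier coefficient at frequency $\xi$ is at most $CMS^2L^2e^{-2\pi\sigma|\xi|}$.

The trapezoid error is $L^2$ times the sum of the coefficients at the nonzero points of $(n/L)\mathbb Z^2$. For $n\ge L/\sigma$, the total error is at most $CFMS^2L^4e^{-\sigma n/L}$. This proves (22) for the stated range of $n$. ∎

For Examples 1 and 2, apply the proposition to the localized potential of Appendix C, with $\Theta_i=\{|\gamma|\le r_1/4,\ |\lambda_{S_i}|\le\rho/2\}$ in the original units. Near these sets, its factors agree with the original analytic factors, and $M$ can be taken polylogarithmic in $P$. A coefficient error of $\sqrt s\,e^{-\log^2P}$ changes the smoothed law by at most $\epsilon_P$ in total variation. Part (b) attains this error with polylogarithmically many nodes.
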